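# The Power–Cost Staircase of Randomised Shallow Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over random quantum circuits enlarges a variational ansatz without adding gates, at a sampling cost set by the squared norm $x$ of the average. We ask how much energy this buys for a local Hamiltonian on $n$ qubits when the depth is fixed and the cost is polynomial, $x=n^{-\alpha}$. For product states, and for real circuits with a real Hamiltonian and a non-degenerate optimum, the answer is a staircase. Throughout $k-1<\alpha<k$, the best average performs like $k-1$ Lanczos steps from a single circuit, up to $o(\sqrt n)$. The step heights are the largest zeros of the Hermite polynomials. The behaviour changes when the complex energy gradient has an extensive imaginary part at the optimum: the gain is then $\Theta(\sqrt{n\ln(1/x)})$. Gates that give no improvement to a deterministic circuit can therefore reduce a polynomial sampling overhead to a constant one.

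## I. Introduction

On noisy quantum hardware, circuit depth is scarce and repetitions are comparatively cheap. Yang *et al.* [1] proposed exchanging one for the other by using an average of random-circuit states as the variational wavefunction. They proved that its expressive power is monotone in the time cost and becomes universal at unlimited cost. They also bounded the energy error of the Hamiltonian ansatz. That bound contains the inverse of the initial ground-state overlap, which is typically exponentially small in a large system. It leaves open what a *polynomial* time cost achieves at fixed depth.

Two known facts limit the possible answers. Local observables have Gaussian concentration in shallow-circuit states [2, 3]. It follows that an average with squared norm $x$ improves on the best single circuit by at most $O(\sqrt{n\ln(2/x)})$. In the other direction, a fixed number of Lanczos steps gains order $\sqrt n$ when the energy variance is extensive; see Refs. [4, 5] for the Lanczos method in large systems. At polynomial cost, these estimates differ by an unbounded factor. Related work converts variance into an energy gain by adding gates [6], and studies superpositions of product states numerically [7].

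In this work, we determine the trade-off for broad classes of shallow circuits. Firstly, for product states and any bounded-degree local Hamiltonian, we find the optimal energy up to $o(\sqrt n)$. It is a step function of the cost exponent. Secondly, we prove the same law for real circuits of any bounded depth with a non-degenerate optimum. Thirdly, we give a local condition under which the staircase is replaced by the larger gain that concentration allows.

The closest earlier result is combinatorial. Bollobás, Lee and Letzter [8] showed that Hamming balls of fixed radius maximise the adjacency eigenvalue among subsets of a large hypercube with the same size. The constants in their eigenvalues are our step heights. Their proof compresses subsets of a fixed orthonormal basis. Here the states form a continuous, non-orthogonal family, and their coefficients can cancel almost completely. The main work is to show that no such cancellation beats the Lanczos construction.

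Section II sets up the problem, Section III gives an example, and Section IV states the theorems. The proofs are in the appendices.

## II. Random-circuit wavefunctions at fixed depth

### A. Hamiltonian and sample space

The qubits are the $n$ vertices of a graph of bounded degree. "Bounded" means bounded independently of $n$. The letters $C,c$ denote positive constants independent of $n$, and $n$ is taken sufficiently large.

A *local sum* is an operator $A=\sum_iA_i$ in which $A_i$ acts within a bounded distance of vertex $i$. We write $|A|_2=(\sum_i\|A_i\|^2)^{1/2}$. The Hamiltonian $H$ is a local sum of bounded Hermitian terms.

A *shallow ansatz* is a bounded-depth circuit $U(\theta)$ whose gates act on sets of bounded diameter. Each gate is either fixed or a Pauli rotation $e^{-i\vartheta_jP_j}$. The angles vary independently in closed intervals $I_j$, whose lengths lie between two positive constants. The first layer is a $Y$ rotation on every qubit. The sample space is
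$$\Omega=\{\phi(\theta)=U(\theta)|0\rangle^{\otimes n}:\theta\in\Theta\},\qquad \Theta=\textstyle\prod_jI_j .$$
Let $E(\theta)$ and $\sigma(\theta)$ be the mean and standard deviation of $H$ in $\phi(\theta)$. The best deterministic energy is $E_*=\min_\theta E(\theta)$.

### B. Time cost and energy gain

In Ref. [1], a guiding function specifies a distribution and a phase, giving the wavefunction $\mathrm E[e^{i\gamma(\theta)}\phi(\theta)]$. If its squared norm is at least $x$, a sampling overhead proportional to $x^{-2}$ suffices. We allow all guiding functions, so the available normalised states form the set
$$\mathcal V_x=\{\psi:\|\psi\|=1,\ \|\psi\|_\Omega^2\le 1/x\},\qquad 
\|\psi\|_\Omega=\min\Big\{\sum_l|c_l|:\psi=\sum_lc_l\phi(\theta_l)\Big\}. \tag{1}$$
The quantity $\|\psi\|_\Omega^2$ is the analogue of the stabiliser extent [9]. The optimal energy and the *energy gain* are
$$\mathcal E(x)=\min_{\psi\in\mathcal V_x}\langle\psi|H|\psi\rangle,\qquad \Gamma(x)=E_*-\mathcal E(x). \tag{2}$$
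Our lower bounds on $\mathcal E$ thus hold for every neural-network parameterisation. Our trial states can be specified through the prior guiding function of Ref. [1].

### C. The deterministic optimum

Define the number of excitations above $\phi(\theta)$, and its mean in another circuit state, by
$$N_\theta=U(\theta)\sum_i|1\rangle\langle1|_i\,U(\theta)^\dagger,\qquad D(\theta,\theta')=\langle\phi(\theta')|N_\theta|\phi(\theta')\rangle . \tag{3}$$

We say that the ansatz has an *interior optimum* if, after shifting the angles, $E(0)=E_*$ and every $I_j$ contains $[-c_0,c_0]$ for a constant $c_0>0$. This optimum is *non-degenerate* if
$$E(\theta)-E_*\ge c\|\theta\|^2\quad\text{and}\quad D(0,\theta)\ge c\|\theta\|^2\qquad\text{for all }\theta\in\Theta, \tag{4}$$
with the Euclidean norm. On a box of small constant side, Eq. (4) amounts to uniform positivity of the Hessian and the Fubini–Study metric at the optimum.

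At an interior optimum, the real part of $\langle\partial_j\phi|(H-E_*)|\phi\rangle$ vanishes. We call the remaining part the *imaginary gradient*:
$$w_j=\operatorname{Im}\langle\partial_j\phi(0)|(H-E_*)|\phi(0)\rangle . \tag{5}$$

## III. Demonstration with an Ising ring

Take $H=-\sum_iZ_i-J\sum_iX_iX_{i+1}$ with $0<J<1/2$. First use the real circuit $\prod_ie^{-i\vartheta_iY_i}$ with $|\vartheta_i|\le\pi/2$. Then
$$E(\theta)+n\ge(2-4J)\sum_i\sin^2\vartheta_i,\qquad D(0,\theta)=\sum_i\sin^2\vartheta_i .$$
Hence $E_*=-n$, the optimum is non-degenerate, and $\sigma(0)=J\sqrt n$. Theorem 2 below gives the following gains.

| Cost exponent | Equivalent Lanczos steps | $\lim_{n\to\infty}\Gamma(n^{-\alpha})/(J\sqrt n)$ |
|---|---|---|
| $0<\alpha<1$ | 0 | $0$ |
| $1<\alpha<2$ | 1 | $1$ |
| $2<\alpha<3$ | 2 | $\sqrt3$ |
| $3<\alpha<4$ | 3 | $\sqrt{3+\sqrt6}$ |

Now append the gates $\prod_ie^{-i\vartheta_i'X_iX_{i+1}}$ with $|\vartheta_i'|\le\pi/2$. They leave the interaction energy unchanged. They rotate each spin about its $X$ axis, conditioned on its neighbours, so
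$$\langle Z_i\rangle\le|\cos2\vartheta_i|\le1-\tfrac12\sin^22\vartheta_i .$$
Therefore $E_*$ is still $-n$.

However, each new gate has $w_j=-J$. By Theorem 3, the gain at $x=n^{-\alpha}$ becomes $\Theta(\sqrt{n\ln n})$. Moreover, any fixed step of the original staircase can now be exceeded with $x$ independent of $n$.

## IV. Theoretical results on the energy gain

Let $z_k$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_k$. Equivalently, $\pm z_k$ are the extreme eigenvalues of $b+b^\dagger$ compressed to the lowest $k$ levels of a harmonic oscillator. In Theorems 1 and 2, fix an integer $k\ge1$ and an exponent $k-1<\alpha<k$. The constant $\mu>0$ depends only on $\alpha$.

### A. Product states

**Theorem 1.** *Take $U=\prod_ie^{-i\vartheta_i'Z_i}e^{-i\vartheta_iY_i}$ with angles in $[0,2\pi]$, which generates all product states. For every Hamiltonian as in Section II,*
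$$\mathcal E(n^{-\alpha})=\min_\theta\,[E(\theta)-z_k\sigma(\theta)]+O(n^{1/2-\mu}). \tag{6}$$

The proof is in Appendix D. It requires no geometry, spectral gap or uniqueness of the optimum.

For example, take $H=\sum_{\langle i,j\rangle}(X_iX_j+Y_iY_j+Z_iZ_j)$ on a bounded-degree bipartite graph with $n_e$ edges. Here $E_*=-n_e$. In a product state, each edge creates a pair of excitations with amplitude at most $2$ in modulus, with equality in a Néel state. Equation (D1) then gives $\sigma(\theta)^2\le4n_e+C[E(\theta)-E_*]$, so
$$\Gamma(n^{-\alpha})=2z_k\sqrt{n_e}+O(n^{1/2-\mu}).$$

### B. Real circuits

**Theorem 2.** *Suppose that balls in the graph grow at most polynomially with their radius, as on a finite-dimensional lattice. Suppose that $H$ and all gates of a shallow ansatz are real matrices, and that the ansatz has a non-degenerate interior optimum. Then*
$$\Gamma(n^{-\alpha})=z_k\,\sigma(0)+O(n^{1/2-\mu}). \tag{7}$$

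The proof is in Appendix E. The gain depends on the circuit and the Hamiltonian only through the variance at the deterministic optimum.

The two theorems share a mechanism. Near a low-energy circuit state, $H$ behaves as $E+\sigma(b+b^\dagger)$ for a collective bosonic mode $b$. After a small correction, varying the angles excites this mode only at second order. When the variance is extensive, each quantum therefore costs a factor of about $n$ in $1/x$, and only $k$ oscillator levels are available. To handle averages spread over distant circuits, we construct a partition of unity on Hilbert space that nearly commutes with every local sum.

### C. Circuits with an imaginary gradient

**Theorem 3.** *Every shallow ansatz satisfies $\Gamma(x)\le C\sqrt{n\ln(2/x)}$. If it has an interior optimum with $\sum_jw_j^2\ge cn$, there is a constant $x_0\in(0,1)$ such that*
$$\Gamma(x)=\Theta\big(\sqrt{n\ln(1/x)}\big)\qquad\text{uniformly for }e^{-n}\le x\le x_0. \tag{8}$$

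The proof is in Appendix F. The upper bound is the concentration argument mentioned in the Introduction. The construction writes a non-unitary factor as a Gaussian average of unitaries, as in the filter of Ref. [1] and in Hubbard–Stratonovich implementations of Gutzwiller states [10].

## V. Conclusions

For the circuits in Theorems 1 and 2, a polynomial time cost is worth a precise finite number of Lanczos steps. Between consecutive integer exponents, additional samples and larger neural networks give no improvement on the scale $\sqrt n$. Theorem 3 suggests choosing gates for the random-circuit approach by their imaginary gradient, which deterministic optimisation does not see.

We have not determined the crossover at integer $\alpha$ or the sharp constant in Eq. (8). The results concern the sampling cost in Eq. (1); they do not bound superpositions with few terms and arbitrarily large coefficients.

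## Appendix A: Excitations above a circuit state

For a set $B$ of vertices, put $|B\rangle_\theta=U(\theta)\prod_{i\in B}X_i|0\rangle^{\otimes n}$. We call this basis the *frame* $\theta$. Local sums remain local sums in every frame. Let $\Pi_t^\theta$ project onto $N_\theta\le t$. We omit $\theta$ when the frame is clear.

Fix a large constant $\rho$, and call a non-empty set of diameter at most $\rho$ a *cell*. By the light-cone property, we can choose $\rho$ so that, in every frame:

- each $\phi(\theta')$ has a product reduced state on sets pairwise more than $\rho$ apart;
- each term of $H$ or $N_{\theta'}$, and each $(\partial_jU)U^\dagger$, acts within a cell.

Split $B$ into *components* by joining points at distance at most $\rho$. For a cell $S$, set $a_S|B\rangle=|B\setminus S\rangle$ if $S$ is a component of $B$, and $a_S|B\rangle=0$ otherwise. This operator acts within distance $\rho$ of $S$. For a vector $v$ indexed by cells, put $a(v)=\sum_S\bar v_Sa_S$.

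Sending $B$ to its list of components embeds the qubit space isometrically into a bosonic Fock space, with one mode for each possible component. The image is invariant under annihilation operators, and $a_S$ is the restriction of the annihilator of mode $S$. Thus $a(v)/\|v\|$ is *exactly* the restriction of an oscillator annihilation operator. In particular,
$$\|a(v)u\|\le\|v\|\,\|N^{1/2}u\|. \tag{A1}$$

Each local sum that we use changes $N$ by a bounded amount. Let $\kappa$ bound this amount and the size of a cell. For every scalar $m$,
$$(A-m)^l\Pi_t=[\Pi_{t+\kappa l}(A-m)\Pi_{t+\kappa l}]^l\,\Pi_t . \tag{A2}$$

**Lemma 1.** *Let $A$ be a local sum of Hermitian terms, $m=\langle\phi|A|\phi\rangle$, $v=(A-m)\phi$ and $t\ge1$.*

*(a) If each term acts within a cell, then $v$ is supported on cells, and*
$$A=m+a(v)+a(v)^\dagger+A',\qquad \pm A'\le C\max_i\|A_i\|\,N .$$

*(b) $\|\Pi_t(A-m)\Pi_t\|\le C|A|_2\sqrt t$.*

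*(c) If $h$ is constant on $[t,\infty)$ and has Lipschitz constant $O(1/t)$, then $[A,h(N)]$ is supported on $N\le t+\kappa$ and has norm at most $C|A|_2/\sqrt t$.*

*Proof.* Parts (b) and (c) do not involve $\rho$, so for them we may enlarge $\rho$ until (a) applies. Define $m_i,v^{(i)}$ from $A_i$ in the same way as $m,v$. The Hermitian operator
$$A_i'=A_i-m_i-a(v^{(i)})-a(v^{(i)})^\dagger$$
annihilates $\phi$, acts on a ball of bounded radius, and has norm at most $C\|A_i\|$. Hence $\pm A_i'\le C\|A_i\|Q_i$, where $Q_i$ projects onto configurations meeting that ball. The $Q_i$ commute and $\sum_iQ_i\le CN$. This proves (a), and Cauchy–Schwarz also gives $\pm A'\le C|A|_2N^{1/2}$.

Each $v^{(i)}$ is orthogonal to all but boundedly many others. Thus $\|v\|^2\le C\sum_i\|v^{(i)}\|^2\le C|A|_2^2$, and (b) follows from Eq. (A1).

In (c), replacing $A$ by $\tilde A=\Pi_{t+\kappa}(A-m)\Pi_{t+\kappa}$ does not change the commutator. Split $\tilde A$ into the parts that change $N$ by $l$, for $|l|\le\kappa$. Each is a Fourier coefficient of $e^{isN}\tilde Ae^{-isN}$, so its norm is at most $\|\tilde A\|$. Its commutator with $h(N)$ has norm at most $C\|\tilde A\|/t$. Apply (b). ∎

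Part (c) extends to non-Hermitian local sums by taking real and imaginary parts.

**Lemma 2.** *Put $d(\theta,\theta')=\max\{D(\theta,\theta'),D(\theta',\theta)\}$. There are constants $C_0,C_1\ge1$ such that $d(\theta,\theta'')\le C_0[d(\theta,\theta')+d(\theta',\theta'')]$ and, for $t\ge1$,*
$$\begin{aligned}
d(\theta,\theta')\le t&\ \Longrightarrow\ \|(1-\Pi^\theta_{C_1t})\Pi_t^{\theta'}\|\le2^{-t},\\
d(\theta,\theta')\ge C_1t&\ \Longrightarrow\ \|\Pi^\theta_t\Pi_t^{\theta'}\|\le2^{-t}.
\end{aligned}$$

*Proof.* Apply Lemma 1(a) to $N_\theta$ in the frame $\theta'$, where its mean is $D=D(\theta,\theta')$. The variance of a projector is at most its mean, so $\|v\|^2\le CD$. Every unit vector $u$ therefore satisfies
$$|\langle N_\theta\rangle_u-D|\le C\sqrt{D\langle N_{\theta'}\rangle_u}+C\langle N_{\theta'}\rangle_u . \tag{A3}$$
Taking $u=\phi(\theta)$ gives $D(\theta,\theta')\le CD(\theta',\theta)$. By symmetry, $D$ and $d$ are comparable. Taking $u=\phi(\theta'')$ gives the first assertion.

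With $l=\lceil t\rceil$, Eqs. (A2) and (A3) give
$$\|(N_\theta-D)^l\Pi_t^{\theta'}\|\le(C\sqrt{Dt}+Ct)^l .$$
For large $C_1$, the quantity $|N_\theta-D|$ is at least twice the bracket on $N_\theta>C_1t$ in the first case, and on $N_\theta\le t$ in the second. ∎

## Appendix B: Localisation

We combine a sparse cover, in the spirit of Ref. [11], with IMS localisation in the excitation number, as used for Bose gases [12]. The additional difficulty is that we must use polynomially many non-commuting number operators at once.

An error is *negligible* if its norm is $O(n^{-j})$ for every fixed $j$, uniformly in all indices. We write $\approx$ for equality up to such an error. Sums of polynomially many negligible errors are negligible.

**Lemma 3.** *Let $X\subset\Theta$ be finite, let $r>0$, and fix $\Lambda\ge1$ and an integer $m\ge1$. There are centres $p\in X$ with radii $r\le r_p\le(2C_0\Lambda)^mr$, divided into at most $m\lceil|X|^{1/m}\rceil$ classes, such that:*

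- *every point of $X$ is within $d$-distance $r_p$ of some centre $p$;*
- *distinct centres $p,p'$ in one class have $r_p=r_{p'}$ and $d(p,p')>\Lambda r_p$.*

*Proof.* Put $Q=\lceil|X|^{1/m}\rceil$, $r_s=(2C_0\Lambda)^sr$ and $X_0=X$. Process $X_s$ as follows. While some remaining point has more than $Q$ remaining points, itself included, within $\Lambda r_s$, add it to $X_{s+1}$ and delete all those points from $X_s$.

The points left over become centres of radius $r_s$. Each has fewer than $Q$ others within $\Lambda r_s$, so greedy colouring divides them into $Q$ classes as required.

We have $|X_{s+1}|\le|X_s|/(Q+1)$, hence $X_m=\emptyset$. A point within $r_s$ of a deleted point is within $C_0(1+\Lambda)r_s\le r_{s+1}$ of $X_{s+1}$. By induction, every point is covered. ∎

**Lemma 4.** *Let $X\subset\Theta$ have polynomial size, and let $r=n^\delta$ for a fixed $\delta>0$. There are $q\le Cr^{1/6}$, centres $p\in X$, operators $M_p$ and projectors $W_p$ with the following properties.*

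*(i) $\|M_p\|\le2$, the range of $M_p$ lies in $N_p\le Cr$, and $M_p\approx M_pW_p$.*

*(ii) $\|\sum_pW_p\|\le2q$. Each $\theta\in X$ has $W_p\phi(\theta)\approx0$ except at $q$ or fewer centres, called near $\theta$. These satisfy $d(p,\theta)\le Cr$.*

*(iii) In the frame $p$, $\|a(v)^lW_pu\|\le\|a(v)^lu\|$ for all $v,l,u$.*

*(iv) $\|[A,M_p]\|\le Cq|A|_2/\sqrt r$ for local sums $A$.*

*(v) If $\psi=\sum_{\theta\in X}c_\theta\phi(\theta)$ is a unit vector and $\sum_\theta|c_\theta|$ is polynomially bounded, then*
$$\sum_p\|M_p\psi\|^2\approx1,\qquad \sum_p\langle M_p\psi|H|M_p\psi\rangle\le\langle\psi|H|\psi\rangle+Cq\sqrt{n/r}.$$

*Proof.* **Windows.** Apply Lemma 3 with $\Lambda=6\kappa C_0C_1^2$ and a constant $m$ such that $|X|^{1/m}\le r^{1/6}$. Call the classes $\mathcal C_1,\dots,\mathcal C_q$, and put $t_p=C_1r_p$.

In the frame $p$, let $\hat N_p$ count each component $S$ with weight $\lceil|S|/\kappa\rceil$. Let $W_p$ project onto $\hat N_p\le3t_p$. Since $a(v)$ lowers $\hat N_p$ by exactly one, (iii) holds. Also,
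$$\Pi^p_{3t_p}\le W_p\le\Pi^p_{3\kappa t_p}.$$
By Lemma 2, $W_pW_{p'}\approx0$ for distinct centres in one class. Thus $\|\sum_{p\in\mathcal C_j}W_p\|\le2$. By Cauchy–Schwarz,
$$\Big\|\sum_{p\in\mathcal C_j}O_p\Big\|\le2\max_p\|O_p\|\qquad\text{whenever }O_p=W_pO_pW_p. \tag{B1}$$
Call $p$ near $\theta$ if $d(p,\theta)<3\kappa C_1t_p$. At most one centre per class is near $\theta$, by the choice of $\Lambda$. Lemma 2 now gives (ii).

**Cutoffs.** Fix smooth $f,g:[0,\infty)\to[0,1]$ with $f^2+g^2=1$, $f=1$ on $[0,1]$ and $f=0$ on $[2,\infty)$. Put $f_p=f(N_p/t_p)$, $g_p=g(N_p/t_p)$, and
$$G_j=1-\sum_{p\in\mathcal C_j}(1-g_p),\qquad M_p=f_pG_{j-1}\cdots G_1\quad(p\in\mathcal C_j).$$
Near-orthogonality within a class gives
$$G_j^2+\sum_{p\in\mathcal C_j}f_p^2\approx1. \tag{B2}$$
Hence any product of at most $q$ factors $G_j$ has norm at most $2$. By Lemma 1(c) and Eq. (B1), $[A,f_p]$ and $[A,G_j]$ have norm at most $C|A|_2/\sqrt r$. This proves (iv) and the first two assertions of (i).

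**Propagation.** Put $\ell=\lceil\sqrt r\rceil$ and $t_*=3\max_pt_p\le Cr$. We claim that
$$(1-\Pi^\theta_{t+\kappa\ell})\,g_p\,\Pi^\theta_t\approx0\qquad(\theta\in X,\ 0\le t\le t_*). \tag{B3}$$
If $d(p,\theta)\ge C_1t_*$, then $(1-g_p)\Pi_t^\theta\approx0$ by Lemma 2.

Otherwise, Eqs. (A2) and (A3) give $\|N_p^\ell\Pi^\theta_{t_*}\|\le(C_2r)^\ell$ for a constant $C_2$. We use two classical facts [13]. A smooth function on $[-1,1]$ has degree-$\ell$ approximations with uniform error $O(\ell^{-j})$ for each $j$, with constants controlled by its derivatives. A degree-$\ell$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $(2y)^\ell$ at $y\ge1$.

Approximating $g(y/t_p)$ on $[0,8C_2r]$ therefore gives a degree-$\ell$ polynomial $\pi$ and a negligible $\varepsilon$ such that
$$|\pi(y)-g(y/t_p)|\le\varepsilon+3\Big(\frac{y}{2C_2r}\Big)^\ell\qquad\text{for all }y\ge0 .$$
It follows that $\|(\pi(N_p)-g_p)\Pi^\theta_{t_*}\|\le\varepsilon+3\cdot2^{-\ell}$. Since $\pi(N_p)$ changes $N_\theta$ by at most $\kappa\ell$, Eq. (B3) follows.

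By summation, Eq. (B3) also holds with $G_j$ in place of $g_p$. We have $q\kappa\ell\le r$. Thus, for $t\le2\max_pt_p$, any product of at most $q$ factors $G_j$ maps $N_\theta\le t$ into $N_\theta\le t+r$, up to a negligible error.

In particular, $(1-W_p)G_1\cdots G_{j-1}f_p\approx0$. Taking the adjoint completes (i).

**Exhaustion.** Given $\theta\in X$, choose $p\in\mathcal C_j$ with $d(p,\theta)\le r_p$. Up to negligible errors, $G_{j-1}\cdots G_1\phi(\theta)$ lies in $N_\theta\le r$, and hence in $N_p\le t_p$ by Lemma 2. But $G_j\Pi^p_{t_p}\approx0$. Therefore $G_q\cdots G_1\psi\approx0$ for $\psi$ as in (v).

Equations (B1) and (B2), with Lemma 1(c), give
$$\Big\|G_jHG_j+\sum_{p\in\mathcal C_j}f_pHf_p-H\Big\|\le C\sqrt{n/r}.$$
Evaluate this estimate and Eq. (B2) in $G_{j-1}\cdots G_1\psi$, and sum over $j$. Both sums telescope, proving (v). ∎

## Appendix C: A criterion for the staircase

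Write $v(\theta)=(H-E(\theta))\phi(\theta)$ as a vector indexed by cells in the frame $\theta$. Its entries are bounded, and $\|v(\theta)\|=\sigma(\theta)\le C\sqrt n$.

**Proposition 1.** *Suppose that, whenever $E(\theta)\le E_*+n^{0.6}$, there is a vector $\tilde v$ indexed by cells such that, in the frame $\theta$ and for all $\theta'\in\Theta$,*
$$\|\tilde v-v(\theta)\|\le Cn^{1/3},\qquad\|\tilde v\|_\infty\le C,\qquad|\langle\phi(\theta')|a(\tilde v)|\phi(\theta')\rangle|\le C[1+D(\theta,\theta')]. \tag{C1}$$
*Then Eq. (6) holds.*

We first extend the last inequality to higher powers. In the frame $\theta$, let $\varepsilon_S^2$ be the probability that all sites of $S$ are excited in $\phi'=\phi(\theta')$. Put $y_S=\langle\phi'|a_S|\phi'\rangle$ and $D=D(\theta,\theta')$. Then
$$|y_S|\le\varepsilon_S,\qquad\sum_{\text{cells }S}\varepsilon_S^2\le CD. \tag{C2}$$

**Lemma 5.** *Under Eq. (C1), $\|a(\tilde v)^k\phi'\|\le C(1+D)^k$.*

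*Proof.* A product $a_{S_1}\cdots a_{S_l}$ vanishes unless its cells are pairwise more than $\rho$ apart. In that case, independence gives $\|a_{S_1}\cdots a_{S_l}\phi'\|\le\prod_i\varepsilon_{S_i}$. Hence, for arbitrary cells,
$$\Big\|\prod_{i=1}^l(a_{S_i}-y_{S_i})\phi'\Big\|\le2^l\prod_{i=1}^l\varepsilon_{S_i}.$$

Put $\beta=\langle\phi'|a(\tilde v)|\phi'\rangle$. For $l\le k$, expand $\|(a(\tilde v)-\beta)^l\phi'\|^2$ over $2l$-tuples of cells. Link two entries if they are within distance $3\rho$. A tuple with an unlinked entry contributes zero, by independence. Every other tuple has at most $l$ linked groups, each with at least two entries.

One entry determines its group up to boundedly many choices. Using $\varepsilon_S\le1$ and $2\varepsilon_S\varepsilon_{S'}\le\varepsilon_S^2+\varepsilon_{S'}^2$, the sum of $\prod\varepsilon_{S_i}$ over the positions of a group is at most $CD$. Therefore $\|(a(\tilde v)-\beta)^l\phi'\|^2\le C(1+D)^l$. The binomial theorem and Eq. (C1) finish the proof. ∎

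*Proof of Proposition 1.* Put $\mathcal E_k=\min_\theta[E(\theta)-z_k\sigma(\theta)]\le E_*$.

**Lower bound on the energy.** Let $\psi\in\mathcal V_{n^{-\alpha}}$. As in Ref. [9], sample $\lceil n^{\alpha+4}\rceil$ terms of an optimal decomposition in Eq. (1), with probabilities proportional to $|c_l|$. The resulting unbiased estimate of $\psi$ has mean squared error at most $n^{-4}$. After choosing a good sample and normalising, we may assume
$$\psi=\sum_{\theta\in X}c_\theta\phi(\theta),\qquad|X|\le\lceil n^{\alpha+4}\rceil,\qquad\sum_\theta|c_\theta|\le2n^{\alpha/2}.$$
This changes the energy by $O(1/n)$.

Apply Lemma 4 with $\delta=(k-\alpha)/(10k)$, so that $r\le n^{0.1}$ and $n^{\alpha-k}=r^{-10k}$. Let $\nu_p$ be the sum of $|c_\theta|$ over the $\theta$ near $p$, and define
$$e_p=qr^{-1/2}\|W_p\psi\|+\nu_p\,(r^2/\sqrt n)^k .$$
By Lemma 4(ii), $\sum_p\nu_p\le2qn^{\alpha/2}$ and
$$\sum_pe_p^2\le C\big(q^3/r+q^2r^{4k}n^{\alpha-k}\big)\le Cr^{-1/2}. \tag{C3}$$
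Dropping negligible errors from now on, we show that each $u=M_p\psi$ satisfies
$$\langle u|H|u\rangle\ge(\mathcal E_k-C\sqrt n\,r^{-1/4})\|u\|^2-C\sqrt n\,e_p\|u\|. \tag{C4}$$

If $E(p)>E_*+n^{0.6}$, this follows from Lemma 1(b), because $\sqrt{nr}\le n^{0.55}$.

Otherwise, take $\tilde v$ at $p$ and put $s=\|\tilde v\|\le\sigma(p)+Cn^{1/3}$. Lemma 1(a) and Eq. (A1) give
$$\langle u|H|u\rangle\ge[E(p)-Cr-Cn^{1/3}\sqrt r\,]\|u\|^2+2\operatorname{Re}\langle u|a(\tilde v)|u\rangle. \tag{C5}$$
If $s\le\sqrt n/r$, the last term is at least $-C\sqrt{n/r}\,\|u\|^2$, and Eq. (C4) follows.

Suppose that $s>\sqrt n/r$. The operator $b=a(\tilde v)/s$ is a local sum with $|b|_2\le C$. Lemma 4(ii), (iii) and Lemma 5 give
$$\|b^kW_p\psi\|\le C\nu_p(r/s)^k\le Ce_p .$$
Work in Fock space, where $b$ is an oscillator annihilator. Expansion in its number states shows that $\|b^jy\|\le C(\|y\|+\|b^ky\|)$ for $j\le k$. Define $u_j=M_pb^jW_p\psi$. By Lemma 4(i) and (iv),
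$$u_0\approx u,\qquad\|bu_j-u_{j+1}\|\le Ce_p\quad(j<k),\qquad\|u_k\|\le Ce_p .$$

Let $P_{\ge i}$ project onto $b^\dagger b\ge i$ in Fock space. For $i\ge1$,
$$\|P_{\ge i}y\|\le\|bP_{\ge i}y\|=\|P_{\ge i-1}by\|.$$
Applying this successively to $u_0,\dots,u_{k-1}$ gives
$$\|bP_{\ge k}u_0\|\le\|P_{\ge k-1}u_1\|+Ce_p\le\dots\le\|u_k\|+Ce_p\le Ce_p .$$
The lowest $k$ levels are invariant under $b$, and the compression of $b+b^\dagger$ to them is at least $-z_k$. Consequently,
$$2\operatorname{Re}\langle u_0|b|u_0\rangle\ge-z_k\|u_0\|^2-Ce_p\|u_0\|.$$
Together with Eq. (C5), this proves Eq. (C4).

Sum Eq. (C4) over $p$, and use Cauchy–Schwarz, Eq. (C3) and Lemma 4(v). The result is
$$\langle\psi|H|\psi\rangle\ge\mathcal E_k-Cn^{1/2-\delta/4}.$$

**Upper bound on the energy.** This is the usual Lanczos construction. Choose $\theta$ attaining $\mathcal E_k$, and put $\mu'=(\alpha-k+1)/(8k)$. If $\sigma\le n^{1/2-\mu'}$, use $\phi(\theta)$ itself.

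Otherwise, expand $\langle(H-E)^j\rangle$ in centred local terms, linking terms whose supports overlap in the frame $\theta$. The expectation factorises over linked groups, and a singleton gives zero. There are $O(n^{(j-1)/2})$ tuples with no singleton and some group of size at least three. For even $j$, the tuples consisting of pairs contribute $(j-1)!!\,\sigma^j+O(n^{j/2-1})$. Thus the moments of $(H-E)/\sigma$ up to order $2k-1$ are standard Gaussian moments up to $O(n^{-1/4})$.

The polynomial $h(y)=\mathrm{He}_k(y)/(y+z_k)$ has degree $k-1$. By orthogonality, $(y+z_k)h(y)^2$ has Gaussian mean zero. Hence $h((H-E)/\sigma)\phi$ has norm bounded below and normalised energy $E-z_k\sigma+O(n^{1/4})$.

This vector expands in states $|B\rangle_\theta$ with $|B|\le C$, and the absolute values of its coefficients sum to $O((n/\sigma)^{k-1})$. In the first layer, $e^{-i\vartheta Y}|1\rangle$ is a bounded linear combination of two allowed states $e^{-i\vartheta'Y}|0\rangle$. Therefore $\||B\rangle_\theta\|_\Omega\le C$. The normalised trial state has
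$$\|\psi\|_\Omega^2\le Cn^{(k-1)(1+2\mu')}\le n^\alpha .$$
This proves the proposition with $\mu=\min\{\mu',\delta/4\}$. ∎

## Appendix D: Proof of Theorem 1

We verify Eq. (C1). In the frame $\theta$, the normalised product state proportional to $\bigotimes_i(|0\rangle-\tau v_{\{i\}}|1\rangle)$ has energy at most
$$E(\theta)-(2\tau-C\tau^2)\sum_i|v_{\{i\}}|^2,$$
by Taylor expansion of each local term. This energy is at least $E_*$. Taking $\tau$ to be a small constant gives
$$\sum_i|v_{\{i\}}|^2\le C[E(\theta)-E_*]. \tag{D1}$$

Let $\tilde v$ be $v$ with its singleton entries set to zero. The first two conditions in Eq. (C1) follow. Since $\phi(\theta')$ is a product state in the frame $\theta$, any cell $S$ containing distinct sites $i,j$ satisfies
$$|y_S|\le\varepsilon_{\{i\}}\varepsilon_{\{j\}}\le\tfrac12\big(\varepsilon_{\{i\}}^2+\varepsilon_{\{j\}}^2\big).$$
Each site belongs to boundedly many cells. Hence $\sum_{|S|\ge2}|y_S|\le CD(\theta,\theta')$, which gives the third condition. Apply Proposition 1. ∎

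## Appendix E: Proof of Theorem 2

Define the real matrix $T(\theta)_{S,j}={}_\theta\langle S|\partial_j\phi(\theta)\rangle$, with rows indexed by cells. Its $j$th column is supported within a bounded distance of gate $j$. The entries of $T$ and $v$ depend only on nearby angles and have bounded derivatives. Since $\nabla E=2T^{\mathsf T}v$, stationarity gives
$$T(0)^{\mathsf T}v(0)=0. \tag{E1}$$

Let $E(\theta)\le E_*+n^{0.6}$. By Eq. (4), $\|\theta\|\le Cn^{0.3}$. Fix a small constant $\eta<c_0$, and let $\mathcal Z$ be the set of gates with $|\vartheta_j|>\eta$. Then $|\mathcal Z|\le Cn^{0.6}$. Let $\bar\theta$ be $\theta$ with those angles set to zero, and put $\bar T=T(\bar\theta)$. Distances to $\mathcal Z$ are infinite if it is empty.

**Step 1: non-degeneracy at $\bar\theta$.** Let a superscript $(i)$ set to zero all angles outside a sufficiently large bounded neighbourhood of site $i$. Then
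$$D(\theta,\theta+\xi)=\sum_i\|F_i(\theta,\xi)\|^2,\qquad F_i(\theta,\xi)=|1\rangle\langle1|_i\,U(\theta^{(i)})^\dagger U(\theta^{(i)}+\xi^{(i)})|0\rangle^{\otimes n}.$$
Each $F_i$ has bounded first and second derivatives and vanishes at $\xi=0$. Therefore
$$\|F_i(\bar\theta,\xi)-F_i(0,\xi)\|\le C\eta\|\xi^{(i)}\|.$$
If $\bar\theta+\xi\in\Theta$, then $\xi'=\xi/(1+\eta/c_0)$ lies in $\Theta$. For sufficiently small $\eta$, Eq. (4) gives
$$\sqrt{D(\bar\theta,\bar\theta+\xi)}\ge\sqrt{D(0,\xi')}-C\eta\|\xi\|\ge c\|\xi\|. \tag{E2}$$
As $\xi\to0$, $D(\bar\theta,\bar\theta+\xi)=\sum_S|S|(\bar T\xi)_S^2+o(\|\xi\|^2)$. Hence $c\le\bar T^{\mathsf T}\bar T\le C$.

**Step 2: nearby states have nearby angles away from $\mathcal Z$.** Take any $\theta'\in\Theta$, and put $\xi=\theta'-\theta$ and $D=D(\theta,\theta')$. Let $\xi_l$ be the restriction of $\xi$ to gates farther than $lL$ from $\mathcal Z$, for a large constant $L$ and $l\ge1$. Then $\bar\theta+\xi_l\in\Theta$.

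If the neighbourhood of $i$ contains a gate farther than $(l+1)L$ from $\mathcal Z$, then $F_i(\bar\theta,\xi_l)=F_i(\theta,\xi)$. Otherwise, $\|F_i(\bar\theta,\xi_l)\|\le C\|(\xi_l-\xi_{l+1})^{(i)}\|$. Equation (E2) thus gives
$$c\|\xi_l\|^2\le D+C\big(\|\xi_l\|^2-\|\xi_{l+1}\|^2\big).$$
Equivalently, $\|\xi_{l+1}\|^2\le(1-c/C)\|\xi_l\|^2+D/C$. Since $\|\xi_1\|^2\le Cn$, there is an $l=O(\ln n)$ with
$$\|\xi_l\|^2\le C(1+D). \tag{E3}$$

**Step 3: construction of $\tilde v$.** Let $v'$ be the restriction of $v(\theta)$ to cells farther than $\ln^2n$ from $\mathcal Z$. Set
$$\tilde v=(1-\mathcal P)v',\qquad\mathcal P=\bar T(\bar T^{\mathsf T}\bar T)^{-1}\bar T^{\mathsf T}.$$
Polynomial growth of the graph gives $\|v'-v(\theta)\|\le n^{0.3}(\ln n)^{C}$. Locality and Eq. (E1) give
$$\|v(\theta)-v(0)\|\le C\|\theta\|,\qquad\|\bar T^{\mathsf T}v(0)\|=\|(\bar T-T(0))^{\mathsf T}v(0)\|\le C\|\theta\|. \tag{E4}$$
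Therefore $\|\mathcal Pv'\|\le C\|\bar T^{\mathsf T}v'\|\le Cn^{1/3}$, proving the first condition in Eq. (C1).

The $j$th term of the Neumann series for $(\bar T^{\mathsf T}\bar T)^{-1}$ has range $O(j)$ and norm $O(e^{-cj})$. So the entries of $\mathcal P$ decay exponentially with distance. By polynomial growth, $\|\tilde v\|_\infty\le C$. Moreover, $\tilde v_S$ is negligible on cells within $\frac12\ln^2n$ of $\mathcal Z$.

Near every other cell $S$, we have $\theta=\bar\theta$ and $\xi=\xi_l$, with $l$ from Eq. (E3). Since $a_S\phi(\theta)=0$ and $a_S^\dagger\phi(\theta)=|S\rangle_\theta$, Taylor expansion gives
$$|y_S-(\bar T\xi_l)_S|\le C\sum_{j\text{ near }S}(\xi_l)_j^2 ,$$
where the sum is over gates within a bounded distance of $S$. Using $\tilde v^{\mathsf T}\bar T=0$ and Eq. (E3), we obtain
$$\Big|\sum_S\tilde v_Sy_S\Big|=\Big|\sum_S\tilde v_S\,[y_S-(\bar T\xi_l)_S]\Big|\le C(1+D).$$
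Thus Proposition 1 applies.

Finally, the first estimate in Eq. (E4) holds for all $\theta$, so $|\sigma(\theta)-\sigma(0)|\le C\|\theta\|$. With Eq. (4), this gives
$$\min_\theta[E(\theta)-z_k\sigma(\theta)]=E_*-z_k\sigma(0)+O(1),$$
and Eq. (7) follows. ∎

## Appendix F: Proof of Theorem 3

**Upper bound.** Let $V$ be the positive part of $E_*-H$. Since $E(\theta)\ge E_*$, Eq. (A2) and Lemma 1(b) give
$$\|V^l\phi(\theta)\|\le\|(H-E(\theta))^l\phi(\theta)\|\le(C\sqrt{nl})^l .$$
For $\psi\in\mathcal V_x$, Jensen's inequality and the triangle inequality yield
$$E_*-\langle H\rangle_\psi\le\|V^l\psi\|^{1/l}\le Cx^{-1/(2l)}\sqrt{nl}.$$
Take $l=\lceil\ln(2/x)\rceil$.

**Lower bound.** Put $\phi=\phi(0)$ and write $\partial_j\phi(0)=-iK_j\phi$, where $K_j$ is $P_j$ conjugated by the later gates. Then $w_j=\operatorname{Re}\langle\phi|K_j(H-E_*)|\phi\rangle$, and $|w_j|\le C$ by locality.

By colouring the gates with boundedly many colours, choose a set $\mathcal J$ with $\sum_{j\in\mathcal J}w_j^2\ge cn$ and the following separation property. In the frame $0$, the $K_j$ with $j\in\mathcal J$ have disjoint supports, and each term of $H$ meets at most one of them. Define
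$$K=\sum_{j\in\mathcal J}w_j(K_j-\langle K_j\rangle_\phi).$$
Up to a phase, $e^{-isK}\phi$ is the circuit state with angles $sw_j$ on $\mathcal J$ and zero elsewhere. It is allowed for $|s|\le s_0$, where $s_0>0$ is a constant.

For small $\tau>0$, the state $\chi=e^{-\tau K}\phi/\|e^{-\tau K}\phi\|$ is a product over bounded blocks in this frame. The variances of $H$ and $K$ in $\chi$ are $O(n)$. Termwise Taylor expansion gives
$$\langle H\rangle_\chi=E_*-2\tau\sum_{j\in\mathcal J}w_j^2+O(\tau^2n),\qquad m:=\langle K\rangle_\chi=O(\tau n).$$

Let $F(y)=e^{-(y-m)^2/n}=\mathrm E_s[e^{-is(y-m)}]$, where $s$ is a centred Gaussian of variance $2/n$. Put $\chi'=F(K)\chi$. Jensen's inequality gives $\|\chi'\|\ge c$, and
$$\|[H,F(K)]\|\le\mathrm E|s|\,\|[H,K]\|\le C\sqrt n .$$
Hence $\|(H-\langle H\rangle_\chi)\chi'\|\le C\sqrt n$. The normalised energy of $\chi'$ is therefore at most $E_*-c\tau n+C\sqrt n$.

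Completing the square gives
$$\chi'=\frac{e^{-\tau m+\tau^2n/4}}{\|e^{-\tau K}\phi\|}\;\mathrm E_s\big[e^{is(m-\tau n/2)}e^{-isK}\phi\big].$$
The denominator is at least $1$ by Jensen's inequality, so the prefactor is at most $e^{C\tau^2n}$. Discarding $|s|>s_0$ changes $\chi'$ by at most $2e^{C\tau^2n-s_0^2n/4}$. This is exponentially small when $\tau$ is below a small constant. After normalising, we obtain a state with
$$\|\psi\|_\Omega^2\le Ce^{C\tau^2n},\qquad\langle H\rangle_\psi\le E_*-c\tau n+C\sqrt n .$$

Choose $\tau=c_1\sqrt{\ln(1/x)/n}$ with $c_1$ sufficiently small, and then choose $x_0$ sufficiently small. For $e^{-n}\le x\le x_0$, the state lies in $\mathcal V_x$ and gains at least $c\sqrt{n\ln(1/x)}$. ∎
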